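# A Short Proof that Maximum Weight Matching Can Be Approximated in Near-linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duan and Pettie proved in 2010 that a $(1-\epsilon)$-approximate maximum weight matching in a general graph with $m$ edges, $n$ vertices and real weights can be computed in $O(m\epsilon^{-2}\log^3 n)$ time. Their proof, like that of their later linear time algorithm, uses rounded weights, a parity argument on dual variables, and the Gabow–Tarjan procedure for finding a maximal set of augmenting paths.**

**We give a short, self-contained proof that uses none of these. The algorithm alternates one depth-first search with one dual adjustment, in which the duals are also changed along the paths just augmented. It is deterministic, needs only arrays and lists, and runs in $O((m+n\log n)\epsilon^{-1}\log(n/\epsilon))$ time with unit-cost arithmetic. This is within the 2010 bound for every $0<\epsilon<1$, though it does not match the later linear bound.**

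***Keywords*-matching, approximation, primal-dual method, depth-first search**

## I. Introduction

In bipartite graphs there is a short explanation of why approximate weighted matching is easy. Unmatched buyers bid for goods, every sale raises a price, and prices cannot rise very often [2], [13]. In general graphs the known explanations are much longer. We show that the rule of raising a price after each sale can be combined with Edmonds's blossoms [6], [7], and that most of the extra machinery then becomes unnecessary.

*Approximation Algorithms:* A $(1-\epsilon)$-MWM is a matching whose weight is at least $1-\epsilon$ times the maximum. Duan and Pettie [4, Theorem 1] showed how to find one in $O(m\epsilon^{-2}\log^3 n)$ time. They gave a primal-dual algorithm for small integer weights and reduced the general case to it, analyzing the reduction by a decomposition into short augmentations. Other weight reductions are now available [1], [11], but they too need a solver for small weights.

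The simplest earlier proof that we know is Duan and Pettie's $O(m\epsilon^{-1}\log\epsilon^{-1})$-time algorithm [5], which recent work continues to use as a subroutine [3]. It truncates the weights at each scale, repairs the duals between scales, and bounds the slack of an edge in terms of the scale at which it last became a matched or blossom edge. Each iteration of [4] and [5] first finds a maximal set of augmenting paths and then searches again for blossoms. The first task is delegated to an algorithm of Gabow and Tarjan [10, §8], whose correctness needs a substantial proof of its own; see Gabow [8] and Mehlhorn and Nobahari [12].

*New Results:* We prove the theorem of [4], for general graphs and real weights, with running time $O((m+n\log n)\epsilon^{-1}\log(n/\epsilon))$. No result on matchings or data structures is assumed. Compared with [5], the proof has no truncated weights, edge types, dual repairs or parity argument, and no eligibility test for matched edges. There is one search per iteration. It never traces a path through the inside of a blossom, and we never have to prove that a set of paths is maximal.

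*Technical Challenges:* An iteration must lower the duals of all free vertices without doing further harm to edges whose dual constraints are already violated. In [4], [5] this is arranged by making augmenting paths vanish from the graph of eligible edges and then building a new search forest. We keep the labels of the first search, including those in trees where it found an augmenting path. Completely explored blossoms have their duals lowered, and everything else that was reached has its duals raised.

The danger is that both ends of a matched edge might be raised again and again. Our search ensures that this happens only to an edge that has just entered the matching. It does so by undoing, upon augmentation, the contractions made by unfinished recursive calls.

Several ingredients are borrowed. Blossoms, alternating trees and the dual variables are due to Edmonds [6], [7]. Multiplicatively relaxed complementary slackness, and halving the step size whenever the free duals halve, come from [5]. Searching depth-first and shrinking a cycle only from its top is an idea of Gabow and Tarjan [10]. Changing duals upon rematching is standard in bipartite graphs [2], [9], where Zheng and Henzinger [13] made the change multiplicative. Our contribution is the search guarantee of Lemma 1 and the dual adjustment it permits.

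*Definitions and Conventions:* The input is $G=(V,E,w)$ with $w:E\to\mathbb{R}$, and a number $0<\epsilon<1$. Arithmetic operations and comparisons take unit time, and logarithms are binary. A function on edges is extended to edge sets by summation, and $M^*$ denotes a maximum weight matching. We delete edges of nonpositive weight and isolated vertices, assume that some edge remains, and divide by the largest weight. Thus $0<w(e)\le 1\le w(M^*)$ and $2\le n\le 2m$. An edge *leaves* a vertex set if exactly one of its ends lies in the set.

*Overview:* Section II describes the search, which does not involve weights. Section III uses it to prove the theorem.

## II. A Search in Unweighted Graphs

*Preliminaries:* A single vertex is a *trivial blossom*. A *nontrivial blossom* is the union of disjoint blossoms $A_0,\ldots,A_{2\ell}$, $\ell\ge1$, called its *children*, which are joined in cyclic order by $2\ell+1$ specified *cycle edges*. Every blossom has odd size. We maintain a nested family of blossoms that includes all trivial ones. Its maximal members, called *nodes*, partition the vertices.

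A *node matching* is a set of edges, each joining two different nodes, such that at most one leaves any node. A node is *free* if none leaves it. No matching is stored inside nodes. We use two operations, each of which takes a node matching to a node matching.

- *Shrinking* applies to a cycle of nodes $A_0,\ldots,A_{2\ell}$ whose edges $A_1A_2,A_3A_4,\ldots,A_{2\ell-1}A_{2\ell}$ are matched. It makes their union a node and deletes those $\ell$ edges from the matching.
- *Dissolving* replaces a nontrivial node $B$ by its children. Select the child containing the end of the matched edge leaving $B$, or any child if $B$ is free. The other $2\ell$ children form a path, and the $\ell$ cycle edges that pair them up are added to the matching.

Dissolving a matched node leaves all of its children matched. Dissolving $B$ and any number of its descendants takes $O(|B|)$ time in total: number the vertices of $B$ so that every descendant is an interval, and find each selected child by inspecting all the children.

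**Lemma 1.** *Let $H$ be a loopless multigraph with at most $n$ vertices and $m$ edges, and let $M$ be a matching of $H$. In $O(m+n\log n)$ time one can compute a nested family of blossoms of $H$, a node matching $M'$, and disjoint sets of* inner *and* outer *nodes such that:*

1) *Every nontrivial node is outer. Every free node is outer and contains a vertex that is free in $M$.*
2) *Every edge of $H$ leaving an outer node ends in an inner node.*
3) *Every edge of $M\cap M'$ leaving an inner node ends in an outer node.*

### A. The Algorithm

Initially $M'=M$ and all nodes are trivial and unlabeled. Blossoms will receive the labels *active*, *inner* and *outer*. A blossom keeps its label when it becomes the child of another, and still has it if the parent is dissolved. In this section "matched" and "free" refer to the current $M'$.

As long as there is an unlabeled free vertex $r$, we make a *top-level* call Explore($r$).

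**Explore($b$):**

1) Set $A\leftarrow\{b\}$ and label it active. Let $L$ be a list of the edges at $b$. (Both variables are local to this call.)
2) While $L$ is nonempty, remove an edge $(u,v)$ from $L$, where $u\in A$, and *examine* it as follows. If no case applies, do nothing.
   - **Grow** ($v$ is unlabeled and matched, to $v'$). Label $v$ inner, declare $(u,v)$ and $(v,v')$ *tree edges*, and call Explore($v'$).
   - **Shrink** (the node $X$ containing $v$ is outer). Shrink the cycle formed by $(u,v)$ and the path of tree edges from $A$ to $X$. Append to $L$ the edges at the inner nodes of this cycle. Let $A$ be the new node and label it active.
   - **Augment** ($v$ is unlabeled and free). Label $v$ inner. Let $A_0,\ldots,A_j=A$ be the active nodes of the calls in progress, outermost first. The Grow steps that launched these calls, together with $(u,v)$, give a path $A_0,v_1,A_1,\ldots,v_j,A_j,v$. Exchange its matched and unmatched edges. Dissolve nontrivial active nodes until there are none, relabel the remaining active nodes inner, and abort all calls in progress.
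3) Label $A$ outer and return.

The children of an active blossom are the previous value of $A$, some inner vertices, and some outer blossoms. Thus an Augment step undoes exactly the contractions made by the aborted calls, and relabels only their arguments $b$. Inner nodes are always single vertices. An outer blossom is never dissolved or relabeled during the search.

### B. The Analysis

The *territory* of a call is the set of vertices that are unlabeled when it starts. An *alternating tree* is a rooted tree of nodes in which the children of the root and of outer nodes are inner, and every inner node has exactly one child, an outer node matched to it.

**Lemma 2.** *The steps of Explore are well defined, and the following hold.*

1) *No outer blossom ever has an unlabeled neighbor.*
2) *Until a call with territory $U$ returns or an Augment step begins, only nodes inside $U$ are altered. Whenever the call tests whether $L$ is empty, the labeled nodes inside $U$ and the tree edges between them form an alternating tree rooted at $A$.*

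*Proof:* We use induction on the steps of the search. A Grow step labels both ends of a matched edge, and the matching changes only at labeled vertices. So an unlabeled vertex is either free in both $M$ and $M'$, or still has its $M$-edge, whose other end is unlabeled too.

When $A$ becomes outer, each of its vertices either lies in an earlier outer blossom or has had all its edges examined by this call. Examining $(u,v)$ leaves $v$ labeled. This gives Part 1.

In Part 2 the tree starts as the single node $\{b\}$. When the call launched by a Grow step returns, its tree, whose root is now outer, hangs below the inner vertex $v$, as required.

Now consider a Shrink step. If $X$ were outside $U$, it would be unchanged since the call started. At that time it would have been an outer node with the unlabeled neighbor $u$, contrary to Part 1. Hence $X$ is in the tree. The tree path from $A$ to $X$ consists of $A$ followed by matched inner–outer pairs. So the cycle can be shrunk, and doing so leaves an alternating tree.

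Finally, in an Augment step $A_0$ and $v$ are free and each $v_i$ is matched to $A_i$. The nodes of the path are distinct, because the territory of the call owning $A_i$ contains $A_i$ and all later nodes but no earlier one. So the exchange yields a node matching. ■

An Augment step stays within the territory of its top-level call. Consequently the nodes labeled during a top-level call never change after that call ends.

**Lemma 3.** *No edge of $H$ joins two disjoint outer blossoms.*

*Proof:* Suppose $(u,v)$ does. Let $Y$ and $Z$ be the smallest outer blossoms containing $u$ and $v$, respectively. They are disjoint, and each is the final value of $A$ in some call. By symmetry, assume that $Z$'s call returned first. Since $Y$ is smallest, $Y$'s call itself examined $(u,v)$.

When $Y$'s call started, $u$ was unlabeled, so by Lemma 2(1) $Z$ was not yet outer. Hence $Z$'s call is nested in $Y$'s call. The examination of $(u,v)$ ensures that $v$ is labeled before any further call starts, and $v$ belongs to the territory of $Z$'s call. So $Z$'s call started before this examination and, being nested, had already returned.

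At the examination, therefore, $Z$ lay in a node of the tree of $Y$'s call, and this node was either $A$ or outer. In both cases $Z\subseteq A\subseteq Y$ afterward, a contradiction. ■

*Proof of Lemma 1:* When the search ends no node is active, so every nontrivial node is outer. Every free node has been labeled. A top-level call that is aborted leaves all the nodes it labeled matched. One that returns leaves only the root of its tree free, and this root is outer and contains $r$. This proves Part 1. Part 2 follows from Lemma 2(1) and Lemma 3.

For Part 3, take an edge of $M\cap M'$ with a labeled end. It was the edge $(v,v')$ of some Grow step. Had Explore($v'$) been aborted, this edge would have been removed from $M'$ by the exchange. It could not have been put back, since $v$ would belong to no nontrivial blossom. So the call returned, with an outer node $Y\ni v'$ matched to the inner vertex $v$. A later Shrink step absorbs both $v$ and $Y$ or neither. If it absorbs both, the edge can be in the final $M'$ only if that blossom is dissolved, which makes $v$ and $Y$ nodes again. Either way the edge finally joins the inner node $v$ to the outer node $Y$.

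It remains to bound the time. The edges at a vertex enter a list at most once, so there are at most $2m$ examinations. Each vertex stores the name of its node. A new node takes over the name of its largest child, so Shrink steps rename each vertex at most $\log n$ times. Each cycle is traced upward from $X$ in time proportional to its length. These lengths sum to $O(n)$, because the blossoms created form a nested family. An Augment step, including renaming, takes time linear in the number of vertices labeled during its top-level call, and these numbers sum to at most $n$. ■

## III. Approximate MWMs for Arbitrary Weights

Let $k=\lceil 3/\epsilon\rceil$. We maintain a nested family of blossoms of $G$, whose nontrivial members form the set $\Omega$, a node matching $M$, and duals $y:V\to\mathbb{R}$ and $z:\Omega\to\mathbb{R}$. For an edge $e=(u,v)$ write

$$yz(e)=y(u)+y(v)+\sum_{B\in\Omega:\ u,v\in B}z(B).$$

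We also maintain a level $t>0$ and a step size $\delta>0$.

**Property 1.** (Approximate Complementary Slackness)

1) For $B\in\Omega$, $z(B)$ is a nonnegative integer multiple of $2\delta$, and it is positive if $B$ is a node.
2) $y(v)\ge t$ for all $v$, with equality for some vertex in each free node.
3) $yz(e)\ge(1-1/k)\,w(e)$ for every edge $e$.
4) $yz(e)\le(1+1/k)\,w(e)$ if $e$ is in $M$ or is a cycle edge of a blossom in $\Omega$.

The next lemma is the usual duality argument, and tells us when to stop.

**Lemma 4.** *If Property 1 holds with $t\le 1/(kn)$, then a $(1-\epsilon)$-MWM can be found in $O(n)$ time.*

*Proof:* In each free node mark one vertex with $y(v)=t$. Dissolve all blossoms, selecting the child with the marked vertex whenever the node is free. Let $\hat M$ be the resulting matching of $G$; below, $\Omega$ and $yz$ keep their values from before this process.

The matching $\hat M$ consists of edges of $M$ and cycle edges, and it misses only the marked vertices. By induction, the number of its edges inside a blossom $B\in\Omega$ with children $A_0,\ldots,A_{2\ell}$ is $\ell+\sum_i(|A_i|-1)/2=(|B|-1)/2$. No matching has more. Therefore

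$$\begin{aligned}
(1-1/k)\,w(M^*)&\le yz(M^*) &&\text{Property 1(3)}\\
&\le\sum_{v\in V}y(v)+\sum_{B\in\Omega}z(B)\,\frac{|B|-1}{2} && y,z\ge0\\
&\le yz(\hat M)+nt &&\text{Structure of }\hat M\\
&\le(1+1/k)\,w(\hat M)+w(M^*)/k &&\text{Property 1(4), } w(M^*)\ge1
\end{aligned}$$

So $w(\hat M)\ge\frac{k-2}{k+1}\,w(M^*)\ge(1-\epsilon)\,w(M^*)$. ■

### A. The Algorithm

To *shift* a node $B$ by $s$ is to add $s$ to $y(v)$ for every $v\in B$ and, if $B\in\Omega$, to subtract $2s$ from $z(B)$. This adds $s$ to $yz(e)$ if $e$ leaves $B$, and changes no other value of $yz$.

Start with $M=\Omega=\emptyset$, $t=1$, and $y(v)=1$ for all $v$. While $t>1/(kn)$, perform a *phase*: set $\delta\leftarrow t/(2k)$ and run the following iteration $k$ times.

1) **Search:** Let $H$ be the multigraph whose vertices are the nodes. Its edges are those of $M$, together with every edge $e$ between different nodes that has $yz(e)\le w(e)$. Apply Lemma 1 to $H$ and $M$. Add the nontrivial blossoms it returns to $\Omega$, with $z$-value zero, and replace $M$ by $M'$.
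2) **Dual Adjustment:** Shift every inner node by $\delta$ and every outer node by $-\delta$. Set $t\leftarrow t-\delta$.
3) **Dissolution:** While some node in $\Omega$ has $z$-value zero, dissolve it.

After the last phase, return the matching of Lemma 4.

### B. The Analysis

**Lemma 5.** *Property 1 holds before and after every iteration.*

*Proof:* It holds initially. A phase halves $t$, so $\delta$ is halved between phases, which preserves Part 1. Now consider one iteration, and write $M$ and $M'$ for the matchings before and after its search.

*Part 1.* By Lemma 1(1), an inner node was already a node before the search. If it is in $\Omega$, its $z$-value was at least $2\delta$ and so remains nonnegative. All $z$-values change by multiples of $2\delta$, and Step 3 restores positivity at nodes.

*Part 2.* The level drops by $\delta$ and no $y$-value drops by more. By Lemma 1(1), each node that is free after the search is outer and contains a previously free node, so one of its vertices keeps $y(v)=t$. Outer nodes in $\Omega$ have positive $z$-values after Step 2. Hence Step 3 dissolves only matched nodes and creates no free ones.

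For the other two parts, note that only Step 2 changes $yz$. At the start of the iteration $t\ge k\delta$, so every edge has $yz(e)\ge 2t\ge 2k\delta$. Step 2 changes $yz(e)$ by at most $2\delta$. Thus

$$\text{the iteration multiplies each } yz(e) \text{ by a factor in } [\,1-1/k,\ 1+1/k\,]. \tag{1}$$

*Part 3.* If $yz(e)>w(e)$ before the iteration, apply (1). Otherwise $e$ either lies inside a node after the search, and $yz(e)$ is unchanged, or is an edge of $H$ between two nodes. In the latter case, if one end is outer then the other is inner, by Lemma 1(2). So $yz(e)$ does not decrease.

*Part 4.* Every edge of $H$ and every old cycle edge satisfies the bound before the iteration. Cycle edges, old or new, lie inside nodes during Step 2 and are unaffected. If $e\in M'\cap M$, then $yz(e)$ does not increase, by Lemma 1(3). If $e\in M'\setminus M$, then $yz(e)\le w(e)$ before the iteration, and we apply (1). Step 3 adds only cycle edges to the matching. ■

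**Theorem 1.** *For every graph with real edge weights and every $0<\epsilon<1$, a $(1-\epsilon)$-MWM can be computed deterministically, with unit-cost arithmetic, in $O((m+n\log n)\,\epsilon^{-1}\log(n/\epsilon))$ time. In particular, it can be computed in $O(m\epsilon^{-2}\log^3 n)$ time.*

*Proof:* Correctness follows from Lemmas 4 and 5. There are $\lceil\log(kn)\rceil$ phases of $k$ iterations each. An edge $(u,v)$ between different nodes has $yz(u,v)=y(u)+y(v)$, so $H$ can be built in $O(m+n)$ time. The search takes $O(m+n\log n)$ time, and Steps 2 and 3 take $O(n)$ time. This gives the first bound. Since $n\le 2m$ and $\log(n/\epsilon)=O(\epsilon^{-1}\log n)$, that bound is $O(m\epsilon^{-2}\log^2 n)$. ■

## IV. Conclusion

Near-linear time approximation of maximum weight matching follows from the three properties of a single depth-first search in Lemma 1. The first lets all free duals fall together, the second preserves approximate dual feasibility, and the third keeps matched edges approximately tight.

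Our algorithm inspects every edge in every iteration, and so does not attain the $O(m\epsilon^{-1}\log\epsilon^{-1})$ bound of [5]. It would be interesting to know whether an equally short argument gives that bound, or the $O(m\epsilon^{-1})$ bound known for bipartite graphs [13].
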